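\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\operatorname*{\mathbb E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title{Does Mixing Examples Help Private Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Instance encodings such as InstaHide publish many randomized mixtures of a few training examples, and reuse each example many times. We bound what can be learned from such a release, whatever the mixing function is. Suppose that the outputs use independent coins and each reads at most $r$ of the $n$ examples. Suppose also that the whole release is $(\eps,\delta)$-differentially private, with $\delta$ at most a small multiple of $1/n$.

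For constant $r$ and $\eps$, a known instance distribution and a Boolean concept class $C$, we simulate the release, to any constant error, from examples that are each randomized separately. If it is public which examples are mixed, $O(n\log|C|)$ examples suffice. If polynomially many outputs choose their examples in secret, $n^{O(\log n/\log\log n)}\log|C|$ suffice. The second bound extends to polynomially many labels, where it is tight. We also show that polynomial-size encodings of this kind cannot learn parities, or halfspaces distribution-free, unless $r$ or $\eps$ is polynomial in the dimension. For public mixing patterns, a quasi-polynomial reduction holds even if privacy is weakened to resisting reconstruction by an adversary who knows the other examples.
\end{abstract}

\section{Introduction}

The simplest way to train on sensitive data without a trusted party is to randomize each example before releasing it. This is non-interactive \emph{local} differential privacy, and its limits are well known. It needs exponentially many examples to learn parities~\cite{klnrs} or linear classifiers~\cite{daniely,dagan}, although a trusted curator can learn both privately from polynomially many.

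Instance encoding hopes to do better by letting examples hide one another. InstaHide~\cite{instahide}, for instance, blends each image with a few others, applies a fresh random mask, and repeats this in every epoch. Carlini et al.~\cite{carlini} broke InstaHide, and asked whether \emph{any} instance encoding can be both useful and private. They abstracted mixing as \emph{$r$-locality}: each released value depends on at most $r$ examples.

Their barriers leave the question open for local encodings. The general barrier is a distinguishing advantage of $\Omega(1/n)$, which a differentially private curator also concedes. The stronger barriers assume that the trained model classifies \emph{encoded} instances well, and the reconstruction attack is specific to InstaHide. It thus remained possible that a better way of mixing pairs of examples would match a trusted curator.

We rule this out for encodings whose outputs use independent coins. Under a known instance distribution, private mixing reduces to randomizing each example alone. The reduction makes no assumption on the mixing function, the learner, or the way in which the mixtures overlap.

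\subsection{The Mixing Problem}

An encoder turns $n$ labeled examples into $m$ outputs. A learner sees only the outputs, and must produce a classifier that is accurate on plain data.

\paragraph{Forms of mixing.} Each output is computed from at most $r$ examples, using its own coins. The mixing pattern is \emph{public} if the positions read by each output are known to everyone. Otherwise, each output may choose its positions at random and keep them \emph{secret}.

\paragraph{Adversary capabilities and objective.} The adversary sees all outputs and knows all examples but one. It tries to identify the remaining example with confidence, or to reconstruct it.

\paragraph{Main question.}
\begin{quote}
\emph{Which learning problems can be solved from private mixtures of a few examples, but not from examples that are privatized one at a time?}
\end{quote}
The difficulty is reuse. A single output is a statistic of $r$ examples, but the learner sees the joint distribution of all outputs, and every example may be mixed with every other.

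\subsection{Results}

In this overview, ``private'' means $(\eps,\delta)$-differentially private with $\delta$ at most a small multiple of $1/n$. Our reductions bound the number of examples. They do not bound the running time.

\subsubsection{Impossibility Results}

\begin{theorem}[Informal: mixing reduces to local privacy]\label{inf:main}
Fix constants $r$ and $\eps$, a known instance distribution and a concept class $C$. A private $r$-local encoding of $n$ examples can be simulated, to any constant statistical distance, by a non-interactive locally private protocol. The protocol uses
\begin{enumerate}
\item $O(n\log|C|)$ examples, if the pattern is public and the number of labels is constant;
\item $n^{O(\log n/\log\log n)}\log|C|$ examples for any pattern, if there are $\mathrm{poly}(n)$ outputs and labels.
\end{enumerate}
\end{theorem}

The formal statement allows $r$ and $\eps$ to grow, so it also rules out very weak privacy.

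\begin{theorem}[Informal: parities and halfspaces]\label{inf:lower}
Suppose that a private $r$-local encoding with $\mathrm{poly}(d)$ examples and outputs allows $51\%$ accuracy on $d$-bit parities, or on $d$-dimensional halfspaces under all distributions. Then $r+\eps\ge d^{\Omega(1)}$.
\end{theorem}

The gap between the two cases of Theorem~\ref{inf:main} is real.

\begin{theorem}[Informal: secret patterns help]\label{inf:sep}
There is a problem with $n^{o(1)}$ labels that can be learned from a private $2$-local encoding of $n$ examples with a secret pattern, while every non-interactive locally private protocol needs $n^{\Omega(\log n/\log\log n)}$ examples.
\end{theorem}

\subsubsection{A General Reconstruction Attack}

A designer might give up differential privacy and claim only that efficient adversaries cannot recover an example. For public patterns this gains at most a quasi-polynomial factor.

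\begin{theorem}[Informal: reconstruction or local privacy]\label{inf:rec}
Consider an efficient learner for a Boolean class $C$ under a known distribution, which trains on an $O(1)$-local encoding with a public pattern. For each $M=\mathrm{poly}(n)$, at least one of the following holds.
\begin{enumerate}
\item A polynomial-size adversary, who chooses the other examples and a list of $M$ candidates, recovers a random candidate with probability $\Omega(1/(n\log n))$. Guessing succeeds with probability $1/M$.
\item A non-interactive locally private protocol reaches nearly the same accuracy with $n^{O(\log n)}\log|C|$ examples.
\end{enumerate}
\end{theorem}

\subsection{Related Work}

Kasiviswanathan et al.~\cite{klnrs} proved that non-interactive local privacy is polynomially equivalent to non-adaptive statistical queries. The closest predecessors of Theorem~\ref{inf:main} are the reductions from $r$-wise to ordinary statistical queries by Blum, Kalai and Wasserman~\cite{bkw} and by Feldman and Ghazi~\cite{fg}. We take the notion of flatness from the latter. An $r$-wise query concerns a fresh tuple, so it describes one output of an encoding but not the joint law of overlapping outputs. Feldman and Ghazi also study protocols in which each tuple passes through its own private randomizer. We assume only approximate privacy of the joint release, allow secret tuples, and obtain a non-interactive simulation.

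Raskhodnikova et al.~\cite{lndp} prove lower bounds on graph statistics for independent randomizers with overlapping inputs. Like them, we use the fact that Hellinger affinity multiplies over independent outputs. Daniely and Feldman~\cite{daniely} and Dagan and Feldman~\cite{dagan} prove lower bounds for halfspaces when each example is randomized alone. Our hard distributions adapt the two-block construction of~\cite{dagan}.

On the positive side, noisy linear mixing has differential privacy guarantees~\cite{dpmix,dpinsta}, and Maeng et al.~\cite{maeng} bound the invertibility of encoders by Fisher information. Xiao, Suh and Devadas~\cite{xiao} give possibility and impossibility results for encodings with a secret key, which are outside our model. Our reconstruction game follows the informed adversary of Balle, Cherubin and Hayes~\cite{balle}. Levi and Dagan~\cite{levi} turn membership tests into reconstruction by testing each candidate on a list, as the last step of our attack does.

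\section{Privacy with Mixing: Definitions}

\subsection{Formal Definitions for Learning from Mixtures}

\paragraph{Notation.} Let $Z=X\times Y$ be a finite set of labeled examples, with $|Y|\ge2$. For a distribution $\cD$ on $X$ and a concept $c\colon X\to Y$, let $\cD_c$ be the law of $(x,c(x))$ for $x\gets\cD$. For $S\in Z^n$, let $S^{i\to a}$ be $S$ with its $i$th entry replaced by $a$. We assume $n\ge2$ and $1\le r\le n$. For a function $\phi$ on $Z$ we write $\phi(P)=\Ex_{z\gets P}\phi(z)$. Norms without a subscript are Euclidean.

\begin{definition}[Local encoding]\label{def:enc}
An \emph{$r$-local encoding} is a tuple $E=(E_1,\dots,E_m)$ of randomized algorithms with independent coins. On input $S\in Z^n$, each $E_j$ reads at most $r$ entries, which it may choose randomly and adaptively. The release is $E(S)=(E_1(S),\dots,E_m(S))$. The encoding has a \emph{public pattern} if each $E_j$ reads a fixed set $B_j\subseteq[n]$.
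\end{definition}

\paragraph{Examples.} The definition covers noisy mixup with independently sampled groups, and any independently perturbed table of pairwise statistics. It covers InstaHide if the partners are public, or are drawn independently for each output. It does not cover a secret permutation shared by many outputs.

\paragraph{Discussion.} The definition in~\cite{carlini} also lets the outputs share secret coins. Some restriction on this is necessary. With shared secret coins, private simultaneous messages~\cite{fkn} give a $1$-local encoding that reveals only the result of any chosen algorithm, including a curator's private learner. Shared \emph{public} coins are harmless: Theorems~\ref{thm:main}--\ref{thm:sep} hold with them, provided that privacy holds for each of their values.

\begin{definition}[Accuracy]
For a protocol $(E,L)$ and distributions $P,Q$ on $Z$, let
\[
\Acc(P\mid Q)=\Pr[h(x)=y],\qquad S\gets Q^n,\quad h\gets L(E(S)),\quad (x,y)\gets P.
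\]
The \emph{accuracy} of the protocol on $P$ is $\Acc(P\mid P)$.
\end{definition}

\begin{definition}[Flatness~\cite{fg}]
A distribution $P$ is \emph{$\rho$-flat} with respect to a distribution $\nu$ if $P(z)\le\rho\,\nu(z)$ for all $z$.
\end{definition}

Every $\cD_c$ is $|Y|$-flat with respect to $\cD\times\mathrm{Unif}(Y)$. Flat families therefore include all distribution-specific learning problems on $Z$, which is the setting of~\cite{carlini}.

\subsection{Threat Model}

A small distinguishing advantage is not by itself a privacy guarantee. Publishing $d$ random examples in the clear has advantage $O(d/n)$. Differential privacy~\cite{dmns} separates such disclosures from weak statistical signals.

\begin{definition}[Privacy]
An encoding is \emph{$(\eps,\delta)$-private} if $\Pr[E(S^{i\to a})\in U]\le e^\eps\Pr[E(S)\in U]+\delta$ for all $S\in Z^n$, $i\in[n]$, $a\in Z$ and events $U$. It is \emph{$(\eps,\delta)$-locally private} if it is also $1$-local with a public pattern.
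\end{definition}

Unlike the games of~\cite{carlini}, this standard definition also covers datasets that no concept labels correctly. The same is true of the next one.

\begin{definition}[Reconstruction]
An \emph{$(M,p)$-reconstruction attack} consists of a dataset $S$, a position $i$, candidates $a_1,\dots,a_M\in Z$, and a circuit. Given $E(S^{i\to a_J})$ for a uniform $J\in[M]$, the circuit outputs $J$ with probability at least $p$.
\end{definition}

\section{Barriers for Private Mixing}

Our main theorem says that a private local encoding is sensitive to a flat data distribution only through the mean of one fixed feature map. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Formal version of Theorem~\ref{inf:main}]\label{thm:main}
Let $\eps\ge1$, $\gamma\in(0,1)$ and $\delta\le\gamma/(16n)$. Let $E$ be an $(\eps,\delta)$-private $r$-local encoding with $m$ outputs. Fix a distribution $\nu$ on $Z$ and $\rho\ge1$. Let $k$ be the least positive integer such that $e^{24\eps R^2}R^{-k}\le\gamma/(2n)$ for some $R\ge2$. Put $A=120\,\eps e^\eps\rho^r$ and
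\[
W=\begin{cases}
\sqrt{nA}&\text{if $r=1$ and the pattern is public},\\[2pt]
\sqrt{rn\min\{e^A,\,2A^k\}}&\text{if $r>1$ and the pattern is public},\\[2pt]
n\,\bigl(20e^\eps m\,(n+1)^{3r}\rho^{2r}\bigr)^k&\text{otherwise}.
\end{cases}
\]
\begin{enumerate}
\item[(a)] There is a map $\phi$ from $Z$ to a Euclidean unit ball such that, for all $P,Q$ that are $\rho$-flat with respect to $\nu$,
\begin{equation}\label{eq:main}
\TV\bigl(E(P^n),E(Q^n)\bigr)\le\gamma+W\,\|\phi(P)-\phi(Q)\|.
\end{equation}
\item[(b)] Let $\cP$ be a finite family of such distributions. There are a $(1,0)$-locally private encoding $E'$ of $N=O\bigl(W^2\gamma^{-2}\log(2|\cP|/\gamma)\bigr)$ examples and a simulator $\mathrm{Sim}$ such that, for all $P\in\cP$,
\[
\TV\bigl(\mathrm{Sim}(E'(P^N)),E(P^n)\bigr)\le3\gamma.
\]
\end{enumerate}
\end{theorem}

\paragraph{Discussion.} Taking $R=2$ gives $k=O(\eps+\log(n/\gamma))$. For fixed $\eps$ and $\gamma$, taking $R=\sqrt{\ln n}$ gives $k=O(\log n/\log\log n)$. Theorem~\ref{inf:main} follows with $\cP=\{\cD_c:c\in C\}$.

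For public patterns and constant $r$, $\eps$ and $|Y|$, we have $W=O(\sqrt n)$, regardless of $m$ and $\gamma$. Conversely, a locally private encoding is $r$-local. So in this regime, when $\log|C|$ is polynomial, private mixing learns exactly the same problems from polynomially many examples as local privacy does. By~\cite{klnrs}, these are the problems learnable with polynomially many non-adaptive statistical queries of inverse-polynomial tolerance.

The proof begins by replacing one example. This may affect every output, and these outputs may together involve the whole dataset. However, privacy bounds the sum of the squared Hellinger distances by which the outputs move. We deduce that, up to a small error, the change is a sum of terms that each alter at most $k$ outputs. Each term can be bounded using only $O(rk)$ other examples at a time. By flatness, we can then draw those examples from the known distribution $\nu$. What remains is a fixed function of the replaced example, and these functions are the coordinates of $\phi$.

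\begin{theorem}[Formal version of Theorem~\ref{inf:lower}]\label{thm:lower}
Let $E$ be an $(\eps,10^{-5}/n)$-private $r$-local encoding with $m$ outputs and $\eps\ge1$. Let $L$ be any learner, and put
\[
\Lambda=(\eps+\log n)(\eps+r\log n+\log m).
\]
\begin{enumerate}
\item[(a)] If $(E,L)$ has accuracy at least $0.51$ for every parity under the uniform distribution on $\{\pm1\}^d$, then $\Lambda=\Omega(d)$. If the pattern is public, then also $(\eps+\log n)(\eps+r)=\Omega(d)$.
\item[(b)] Let $d$ be even. If $(E,L)$ has accuracy at least $0.51$ for every distribution on $\{\pm1\}^{2d}$ and every homogeneous halfspace with weights in $\{0,\pm1\}$, then $\Lambda=\Omega(d^{1/4})$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.} For parities, a public pattern, constant $\eps$ and $n=\mathrm{poly}(d)$, the theorem gives $r=\Omega(d/\log d)$. This is nearly optimal, because a single output that reads $O(d)$ examples can be a privately learned hypothesis~\cite{klnrs}. The condition on $\delta$ is optimal up to a factor $O(d)$, because publishing $O(d)$ random examples suffices for both tasks.

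\begin{theorem}[Formal version of Theorem~\ref{inf:sep}]\label{thm:sep}
Let $b$ be a sufficiently large integer, let $d=2^b$, and let $1\le t\le b/(2\log_2b)$ be an integer. There are a distribution $\cD$ and a class $C$ of $2d^t$ concepts with $2^{t+1}$ labels such that:
\begin{enumerate}
\item[(a)] a $(1,e^{-b^2})$-private $2$-local encoding, with $n=d^4$ examples and at most $n^2$ outputs, allows the concept to be identified with probability $1-O(1/d)$;
\item[(b)] every $(1,10^{-5}/N)$-locally private protocol on $N$ examples with accuracy at least $0.51$ on each $\cD_c$ has $N=\Omega((d/4)^t)$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.} The largest $t$ matches the upper bound of Theorem~\ref{thm:main}, up to the constant in the exponent. The encoding uses secretly chosen examples as its source of noise. On correctly labeled data, this noise almost vanishes on the few features that matter. A Fourier argument shows that no dataset makes it that small on many features at once.

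\section{An Attack on Encodings with a Public Pattern}

We now drop the assumption of differential privacy.

\subsection{Attack Overview}

The argument has three stages.
\begin{enumerate}
\item \textbf{Cover the labelings.} A short list of labelings of the dataset contains every labeling of every $r$ positions~\cite{ks}. The encoding under any labeling can then be spliced together from encodings under the listed ones.
\item \textbf{Extract tests from the learner.} Suppose that, as far as the learner can tell, each of these encodings has bounded density with respect to a distribution that ignores the target example. Then we obtain a feature map as before. Otherwise, the minimax argument behind the dense model theorem~\cite{rttv,mprv} gives efficient tests that rarely accept a wrong candidate.
\item \textbf{Test the candidates.} The attack outputs the first candidate whose test accepts.
\end{enumerate}

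\subsection{Results}

In this section the outputs are bit strings of fixed length. We say that $L$ has \emph{size $s$} if a circuit of size $s$, counting its inputs, can do the following: given an encoded dataset, the coins of $L$ and an example $(x,y)$, decide whether the learned hypothesis maps $x$ to $y$.

\begin{theorem}[Formal version of Theorem~\ref{inf:rec}]\label{thm:rec}
Let $E$ be $r$-local with a public pattern, and let $L$ have size $s$. Fix $\cD$, $C$, $\gamma\in(0,1)$ and an integer $M\ge2$. Put
\[
\rho=|Y|,\qquad\kappa=\lceil r\rho^r\ln(\rho n)\rceil,\qquad p=\frac{\gamma}{8\rho\kappa n},\qquad W=n(M/p)^\kappa.
\]
Then at least one of the following holds.
\begin{itemize}
\item \textbf{Reconstruction:} $E$ admits an $(M,p)$-reconstruction attack of size $M\cdot\mathrm{poly}(s/p)$.
\item \textbf{Local privacy suffices:} some $(1,0)$-locally private protocol on $O(W^2\gamma^{-2}\log(2|C|/\gamma))$ examples has accuracy at least $\Acc(\cD_c\mid\cD_c)-3\gamma$ on $\cD_c$, for every $c\in C$.
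\end{itemize}
In particular, let $r$ be constant and $n=\mathrm{poly}(d)$. If $(E,L)$ has accuracy at least $0.51$ on all $d$-bit parities under the uniform distribution, then the attack exists, with $p=\Omega(1/(n\log n))$, for every $M$ up to $2^{\Omega(d/\log n)}$.
\end{theorem}

\paragraph{Discussion.} The attack is non-uniform, and its size is linear in the number of candidates. Its success probability cannot be made constant in general. An encoder that publishes each example with probability $O(d/n)$ supports learning parities, and limits every attack to success probability $O(d/n)+1/M$.

\section{Conclusion}

Suppose that each released value mixes a constant number of examples using its own coins, and that the instance distribution is known. With a public pattern and a constant number of labels, differentially private mixing saves at most a factor $O(\log|C|)$ in examples over local privacy, at constant privacy and error parameters. With polynomially many outputs, a secret pattern saves at most a further quasi-polynomial factor, and on some multiclass problems it does save that much. In both cases parities remain out of reach.

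Three questions remain open. We do not know whether secret patterns give a superpolynomial gain for Boolean labels, or whether Theorem~\ref{thm:rec} extends to secret patterns. We also do not know what is gained by pairing the examples through one secret permutation.

\appendix
\section{Proofs}\label{app}

We write the proofs for finite output sets. For general output spaces, use densities and replace sums by integrals. Since $Z$ is finite, a common dominating measure exists, and the feature vectors still span a finite-dimensional space.

\subsection{Three Lemmas}

Let $H^2(p,q)=1-\sum\sqrt{pq}=\frac12\sum(\sqrt p-\sqrt q)^2$. Recall that $H$ is a metric and that $H^2\le\TV$.

\begin{lemma}\label{lem:prod}
Let $p=\bigotimes_jp_j$ and $q=\bigotimes_jq_j$ be product distributions with $p(U)\le e^\eps q(U)+\delta$ for all events $U$, where $\delta\le1/16$. Put $K=10e^\eps$. Then
\[
\sum_jH^2(p_j,q_j)\le\eps+0.1\qquad\text{and}\qquad\sum_jp_j(\{p_j>Kq_j\})\le4\delta.
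\]
\end{lemma}
\begin{proof}
With $U=\{p>q\}$ we have
\[
\prod_j\bigl(1-H^2(p_j,q_j)\bigr)=\sum\sqrt{pq}\ge q(U)+p(U^c)\ge e^{-\eps}(1-\delta).
\]
Taking logarithms gives the first bound.

For the second, let $J$ be a set of indices and let $s_J=\sum_{j\in J}p_j(\{p_j>Kq_j\})$. Consider the event that $p_j>Kq_j$ at the $j$th coordinate for some $j\in J$. It has $p$-probability at least $1-e^{-s_J}$ and $q$-probability at most $s_J/K$. So if $s_J\le2$, then
\[
0.4\,s_J\le1-e^{-s_J}\le0.1\,s_J+\delta,
\]
and hence $s_J\le4\delta\le1$. Adding one index increases $s_J$ by at most $1$, so the bound holds for all $J$ by induction.
\end{proof}

The next lemma does not depend on the number of factors. This is what allows unlimited reuse of examples.

\begin{lemma}\label{lem:low}
Let $q_j$ and $q_j+v_j$ be distributions with $\sum_jH^2(q_j+v_j,q_j)\le\eta$. Let
\[
G_\ell=\sum_{|T|=\ell}\ \bigotimes_{j\in T}v_j\otimes\bigotimes_{j\notin T}q_j,
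\]
so that $\bigotimes_j(q_j+v_j)=\sum_\ell G_\ell$. Then $\sum_{\ell>k}\|G_\ell\|_1\le e^{8\eta R^2}R^{-k}$ for all $R\ge2$.
\end{lemma}
\begin{proof}
Put $w_j=\sqrt{q_j+v_j}-\sqrt{q_j}$ and $\eta_j=H^2(q_j+v_j,q_j)$. Then $\sum w_j^2=2\eta_j$ and $\sum\sqrt{q_j}\,w_j=-\eta_j$, where the sums run over outcomes. For complex $\zeta$,
\[
q_j+\zeta v_j=(\sqrt{q_j}+\zeta w_j)^2+(\zeta-\zeta^2)w_j^2.
\]
So if $|\zeta|=R$, then
\[
\|q_j+\zeta v_j\|_1\le1+2\eta_jR+2\eta_jR^2+2\eta_j(R+R^2)\le1+8\eta_jR^2.
\]
The $\ell_1$ norm is multiplicative under tensor products, so $\|\sum_\ell\zeta^\ell G_\ell\|_1\le e^{8\eta R^2}$ on this circle. Cauchy's integral formula gives $\|G_\ell\|_1\le e^{8\eta R^2}R^{-\ell}$. Now sum over $\ell>k$.
\end{proof}

The last lemma uses a variant of the vector randomizer of~\cite{djw}.

\begin{lemma}\label{lem:ldp}
Let $\phi$ map $Z$ to a Euclidean unit ball, let $\cP$ be a finite family of distributions, and let $W\ge1$. There is a $(1,0)$-locally private protocol on $N=O(W^2\gamma^{-2}\log(2|\cP|/\gamma))$ examples from any $P\in\cP$ that, with probability at least $1-\gamma$, returns some $Q\in\cP$ with $\|\phi(P)-\phi(Q)\|\le\gamma/W$.
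\end{lemma}
\begin{proof}
Add a coordinate so that $\|\phi(z)\|=1$ for all $z$. This does not decrease distances. To encode $z$, release a standard Gaussian vector $g$ and the bit $\sigma=\operatorname{sign}\langle g,\phi(z)\rangle$, flipped with probability $1/3$. This is $(\ln2,0)$-private, and $\Ex[\sigma g]=\beta\phi(z)$ with $\beta=\frac13\sqrt{2/\pi}$.

Let $\hat\phi$ be the average of $\sigma g/\beta$ over the $N$ reports. For a unit vector $u$, the variable $\sigma\langle g,u\rangle$ has the absolute value of a standard Gaussian, so it is subgaussian. By a union bound, with probability at least $1-\gamma$ we have $|\langle\hat\phi-\phi(P),u\rangle|\le\gamma/(2W)$ for every unit vector $u$ parallel to a nonzero difference $\phi(P')-\phi(P'')$ with $P',P''\in\cP$. Return any $Q\in\cP$ that satisfies the same inequalities. Taking $u$ parallel to $\phi(P)-\phi(Q)$ proves the claim.
\end{proof}

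\subsection{Proof of Theorem~\ref{thm:main}}

Part (b) follows from part (a): find $Q$ by Lemma~\ref{lem:ldp}, and output a sample of $E(Q^n)$. We prove part (a).

\paragraph{Step 1: interpolation.} Let $\mu^S=\bigotimes_j\mu_j^S$ be the law of $E(S)$. Put $\Delta=P-Q$ and $P_\theta=Q+\theta\Delta$ for $\theta\in[0,1]$. Each $P_\theta$ is $\rho$-flat. Differentiating the law of $E(P_\theta^n)$ in $\theta$ gives
\begin{equation}\label{eq:interp}
\TV\bigl(E(P^n),E(Q^n)\bigr)\le\frac12\max_\theta\Ex_{S\gets P_\theta^n}\Bigl\|\sum_{i=1}^n\sum_{a\in Z}\Delta(a)\,\mu^{S^{i\to a}}\Bigr\|_1.
\end{equation}

\paragraph{Step 2: clipping and truncation.} Fix $S,i,a$. Write $q_j=\mu_j^S$, $p_j=\mu_j^{S^{i\to a}}$ and $K=10e^\eps$. In Step 3 we will choose functions $\tilde p_j$, not depending on $P$ or $Q$, with
\begin{equation}\label{eq:clip}
\min(p_j,Kq_j)\le\tilde p_j\le p_j.
\end{equation}
Let $\lambda_j=1-\sum\tilde p_j$. Lemma~\ref{lem:prod} gives $\sum_j\lambda_j\le4\delta$. Define
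\[
v_j^{i,a}=\tilde p_j-(1-\lambda_j)q_j.
\]
Then $q_j+v_j^{i,a}=\tilde p_j+\lambda_jq_j$ is a distribution within total variation distance $\lambda_j$ of $p_j$. So the product of these distributions is within $\ell_1$ distance $8\delta\le\gamma/(2n)$ of $\mu^{S^{i\to a}}$. By the triangle inequality for $H$,
\begin{equation}\label{eq:hell}
\sum_jH^2(q_j+v_j^{i,a},q_j)\le2(\eps+0.1)+8\delta\le3\eps.
\end{equation}
By Lemma~\ref{lem:low} and the choice of $k$, dropping the terms with $|T|>k$ from this product costs at most another $\gamma/(2n)$.

Substitute these approximations into~\eqref{eq:interp}. We have $\|\Delta\|_1\le2$, and the term $T=\emptyset$ cancels because $\sum_a\Delta(a)=0$. Therefore
\begin{equation}\label{eq:V}
\TV\bigl(E(P^n),E(Q^n)\bigr)\le\gamma+\frac12\max_\theta\Ex_{S\gets P_\theta^n}\|V\|_1,
\end{equation}
where
\[
V=\sum_i\sum_{1\le|T|\le k}V_{i,T}\otimes\bigotimes_{j\notin T}q_j,\qquad V_{i,T}=\sum_a\Delta(a)\bigotimes_{j\in T}v_j^{i,a}.
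\]
We will use flatness in the following form. If $F\ge0$ depends on at most $\ell$ entries of $S$, then
\begin{equation}\label{eq:flat}
\Ex_{S\gets P_\theta^n}F(S)\le\rho^\ell\Ex_{S\gets\nu^n}F(S).
\end{equation}

\paragraph{Step 3, for public patterns.} Take $\tilde p_j=\min(p_j,Kq_j)$. Then $v_j^{i,a}$ depends on $S$ only through the entries in $B_j$. It is zero if $i\notin B_j$, and it vanishes outside the support of $q_j$.

Let $u_j^{i,a}=v_j^{i,a}/q_j$, which has mean zero under $q_j$. Since $q_j+v_j^{i,a}\le(K+1)q_j$ and $(\sqrt{K+1}+1)^2\le2K$, inequality~\eqref{eq:hell} gives
\begin{equation}\label{eq:chi}
\sum_j\Ex_{q_j}(u_j^{i,a})^2\le2K\sum_j2H^2(q_j+v_j^{i,a},q_j)\le12K\eps.
\end{equation}
For an outcome $o=(o_1,\dots,o_m)$, put
\[
g_{i,T}(o)=\sum_a\Delta(a)\prod_{j\in T}u_j^{i,a}(o_j).
\]
The density of $V$ with respect to $\mu^S$ is $\sum_T\sum_ig_{i,T}$. Terms with different $T$ are orthogonal under $\mu^S$. For each nonempty $T$, at most $r$ indices $i$ have $g_{i,T}\ne0$. Hence, as in the variance drop inequality of~\cite{mb},
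\[
\|V\|_1^2\le r\sum_i\sum_{1\le|T|\le k}\Ex_{o\gets\mu^S}g_{i,T}(o)^2.
\]
Each summand is nonnegative and depends on at most $r|T|$ entries of $S$. Define a vector $\psi(a)$, indexed by tuples $(i,T,S,o)$ with $1\le|T|\le k$ and $\mu^S(o)>0$, by
\[
\psi(a)_{i,T,S,o}=\sqrt{r\rho^{r|T|}\,\nu^n(S)\,\mu^S(o)}\ \prod_{j\in T}u_j^{i,a}(o_j).
\]
It does not depend on $P$ or $Q$. By~\eqref{eq:flat},
\[
\Ex_{S\gets P_\theta^n}\|V\|_1^2\le\|\psi(P)-\psi(Q)\|^2.
\]
By~\eqref{eq:chi}, and since $A=12K\eps\rho^r$,
\[
\|\psi(a)\|^2\le rn\sum_{\ell=1}^k\frac{A^\ell}{\ell!}\le rn\min\{e^A,2A^k\}.
\]
If $r=1$, first merge all outputs that read the same entry. Then only sets with $|T|=1$ contribute, and $\|\psi(a)\|^2\le nA$. In both cases $\phi=\psi/W$ satisfies~\eqref{eq:main}.

\paragraph{Step 3, for general patterns.} Now $q_j$ may depend on the entire dataset. Let $w_{j,B}(o\mid S)$ be the probability that $E_j(S)$ reads exactly the set $B$ and outputs $o$. This depends only on the entries in $B$, because a run that reads $B$ is unchanged if other entries are altered. There are at most $b=(n+1)^r$ possible sets, and $\mu_j^S=\sum_Bw_{j,B}(\cdot\mid S)$. We clip each summand separately:
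\[
\tau_j(o)=Kb\max_{B'}w_{j,B'}(o\mid S),\qquad
\tilde p_j(o)=\sum_B\min\bigl\{w_{j,B}(o\mid S^{i\to a}),\,\tau_j(o)\bigr\}.
\]
We have $\tau_j\ge Kq_j$ and $\min(p_j,\tau_j)\le\tilde p_j\le p_j$, so~\eqref{eq:clip} holds.

The linear map $f\mapsto f-(\sum f)q_j$ sends $\tilde p_j$ to $v_j^{i,a}$. It does not depend on $a$, and its $\ell_1$ operator norm is at most $2$. Thus
\[
\|V_{i,T}\|_1\le2^{|T|}\Bigl\|\sum_a\Delta(a)\bigotimes_{j\in T}\tilde p_j\Bigr\|_1.
\]
Expand each $\tilde p_j$ as a sum over sets $B_j$, and factor out $\tau_j(o_j)$. The set $B_j'$ that attains the maximum in $\tau_j(o_j)$ does not depend on $a$, so summing over all choices of $B_j'$ gives an upper bound:
\begin{equation}\label{eq:secret}
\|V_{i,T}\|_1\le(2Kb)^{|T|}\sum_{(B_j,B'_j)_{j\in T}}\ \sum_{(o_j)_{j\in T}}\Bigl(\prod_{j\in T}w_{j,B'_j}(o_j\mid S)\Bigr)\,|f(P)-f(Q)|.
\end{equation}
Here terms of zero weight are omitted, and the function $f\colon Z\to[0,1]$ of a term is
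\[
f(a)=\prod_{j\in T}\min\Bigl\{1,\ \frac{w_{j,B_j}(o_j\mid S^{i\to a})}{Kb\,w_{j,B'_j}(o_j\mid S)}\Bigr\}.
\]
For fixed sets $B_j,B'_j$, the inner sum in~\eqref{eq:secret} is nonnegative and depends on at most $2r|T|$ entries of $S$. Its weights add up to at most $1$. Apply~\eqref{eq:flat} to it, and sum over $i$ and $T$. This gives
\[
\frac12\Ex_{S\gets P_\theta^n}\|V\|_1\le\sum_f\alpha_f\,|f(P)-f(Q)|
\]
for functions $f\colon Z\to[0,1]$ and weights $\alpha_f\ge0$ that do not depend on $P$, $Q$ or $\theta$. The total weight is
\[
\sum_f\alpha_f\le\frac n2\sum_{\ell=1}^k\bigl(2Kb^3\rho^{2r}m\bigr)^\ell\le W.
\]
Set $\phi(a)=\bigl(\sqrt{\alpha_f/W}\,f(a)\bigr)_f$. Then $\|\phi(a)\|\le1$, and~\eqref{eq:main} follows from~\eqref{eq:V} and Cauchy--Schwarz.

\paragraph{Public coins.} Construct $\phi_\omega$ for each value $\omega$ of the public coins, and use the direct sum of the maps $\sqrt{\Pr[\omega]}\,\phi_\omega$. Averaging~\eqref{eq:main} over $\omega$ and applying Jensen's inequality bounds the distance between the joint laws of $\omega$ and the release. \qed

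\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $d$ is large. Take $\gamma=10^{-3}$. For flat $P$ and $Q$, inequality~\eqref{eq:main} implies
\begin{equation}\label{eq:acc}
\Acc(P\mid P)-\Acc(P\mid Q)\le\gamma+W\|\phi(P)-\phi(Q)\|.
\end{equation}
Since $k=O(\eps+\log n)$, we have $\log W=O(\Lambda\log(2\rho))$. For a public pattern and $\rho=2$, we have $\log W=O((\eps+\log n)(\eps+r))$. It remains to bound $W$ from below.

\paragraph{Parities.} Let $\nu$ be uniform on $\{\pm1\}^d\times\{\pm1\}$. The examples labeled by the parity $\chi_s$ have a law $P_s$ with density $1+y\chi_s(x)$, so $\rho=2$. The functions $y\chi_s(x)$ are orthonormal, so Bessel's inequality gives $\sum_s\|\phi(P_s)-\phi(\nu)\|^2\le1$. Hence, for independent uniform $s,s'$,
\[
\Ex\|\phi(P_s)-\phi(P_{s'})\|\le2\cdot2^{-d/2}.
\]
By Parseval's identity, a fixed hypothesis has accuracy at most $\frac12+2^{-d/2}$ on $P_s$, on average over $s$. So $\Ex\Acc(P_s\mid P_{s'})\le\frac12+2^{-d/2}$. Averaging~\eqref{eq:acc} gives $W=\Omega(2^{d/2})$, which proves (a).

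\paragraph{Halfspaces.} We need a flat version of the construction in~\cite{dagan}. We obtain it by interpolating at square nodes, as in~\cite{spalek}.

Let $t=\lfloor d^{1/4}/64\rfloor$ and $a_i=1000\,i^2$ for $0\le i\le t$. Lagrange interpolation gives numbers $\ell_i$ with $f(1)=\sum_i\ell_if(a_i)$ for every polynomial $f$ of degree at most $t$. For $i\ge1$,
\[
|\ell_i|\le\frac1{a_i}\prod_{\substack{1\le j\le t\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac1{a_i}\cdot\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le\frac2{a_i}.
\]
So $\sum_{i\ge1}|\ell_i|\le0.004$, and $\ell_0=1-\sum_{i\ge1}\ell_i>0$.

Consider the signed measure with mass $1$ at $1$ and mass $-\ell_i$ at each $a_i$. Its positive and negative parts have the same mass, which is at least $1$. Normalize them to distributions $\alpha$ and $\beta$. These have equal moments up to degree $t$. Moreover, $\alpha$ is supported on positive integers, and $\alpha(1),\beta(0)\ge0.996$.

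Define a distribution $U$ on $\{\pm1\}^d$ by drawing $a\gets\alpha$ and then a uniform vector with coordinate sum $4a-2$. Define $U'$ in the same way from $\beta$. All these sums are at most $\sqrt d$ in absolute value, so $U$ and $U'$ have density $O(\sqrt d)$ with respect to the uniform distribution.

For $T\subseteq[d]$, let $\xi_T=\Ex_U\chi_T-\Ex_{U'}\chi_T$. There are three cases.
\begin{itemize}
\item If $|T|\le t$, then $\xi_T=0$. Indeed, the mean of $\chi_T$ given the coordinate sum is a polynomial of degree $|T|$ in that sum.
\item If $|T|\ge d-t$, then $\xi_T=0$. Indeed, all our sums are congruent modulo $4$, so $\chi_{[d]}$ takes a single value on the two supports, and $\xi_T=\pm\xi_{[d]\setminus T}$.
\item Otherwise, $\xi_T$ depends only on $|T|$, and $\sum_T\xi_T^2=O(d)$ by Parseval's identity. So $\xi_T^2=O(d)/\binom dt$.
\end{itemize}
Thus $\xi=\max_T|\xi_T|\le\exp(-\Omega(d^{1/4}\log d))$.

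For $s\in\{\pm1\}^{2d}$, let $P_s$ be the law of $(y\cdot(s\circ w),y)$. Here $y$ is a uniform sign, $w\gets U\times U'$, and $\circ$ is the coordinatewise product. Define $Q_s$ in the same way with $w\gets U'\times U$. Vectors drawn from $U$ have positive sum. So $P_s$ is labeled by the halfspace whose weights are the first half of $s$, and $Q_s$ by the one whose weights are the second half. Both are $O(d)$-flat with respect to the uniform distribution.

With the same probability, at least $0.992$, the two halves of $w$ have sums $(2,-2)$ under $P_s$ and $(-2,2)$ under $Q_s$. Conditioned on these events, the two distributions differ exactly by a flip of the label. So the accuracies of any hypothesis on $P_s$ and $Q_s$ add up to at most $1.008$. It follows that
\[
\Acc(P_s\mid P_s)-\Acc(P_s\mid Q_s)\ge0.51-(1.008-0.51)=0.012.
\]

Finally, let $\phi'(v)=\Ex_y\phi(yv,y)$. Its Fourier coefficients satisfy $\sum_T\|\widehat{\phi'}(T)\|^2\le1$, and
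\[
\phi(P_s)-\phi(Q_s)=\sum_{T\subseteq[2d]}\widehat{\phi'}(T)\,\chi_T(s)\Bigl(\Ex_{U\times U'}\chi_T-\Ex_{U'\times U}\chi_T\Bigr).
\]
Each factor in parentheses is at most $2\xi$ in absolute value. Hence $\Ex_s\|\phi(P_s)-\phi(Q_s)\|^2\le4\xi^2$, and~\eqref{eq:acc} gives $\log W=\Omega(d^{1/4}\log d)$. Since $\rho=O(d)$, this proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

\paragraph{The problem.} We use a variant of masked parity~\cite{klnrs}. An instance is a uniformly random pair $(u,w)$, where $u\in\mathbb F_2^b$ and $w$ is an array of bits $w_{j,\ell}$ indexed by $j\in[t]$ and $\ell\in\mathbb F_2^b$. A concept is given by $s=(s_1,\dots,s_t)\in(\mathbb F_2^b)^t$ and $\beta\in\mathbb F_2$. Its label is $(y_0,\dots,y_t)\in\mathbb F_2^{t+1}$, where
\[
y_0=\beta+\sum_{j=1}^tw_{j,s_j},\qquad y_j=\langle s_j,u\rangle\quad(j\in[t]).
\]
Superscripts index the examples.

\paragraph{The encoding.} Let $\theta=d^{-2}$ and $R=\lfloor d^3/b^5\rfloor$. For each $i\in[n]$, release a bit $\tilde y^i$, which is $y_0^i$ flipped with probability $1/3$. For each triple $(i,j,\ell)$, also release $R$ independent bits, each generated as follows.
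\begin{itemize}
\item With probability $\theta$, output $w^i_{j,\ell}$.
\item With probability $1/8$, draw a uniform $I\in[n]$ and output $\mathbf 1[y_j^I\ne\langle\ell,u^I\rangle]$.
\item With probability $1/8$, draw independent uniform $I,I'\in[n]$ and output $\mathbf 1[u^I=u^{I'}]$.
\item Otherwise, output $0$.
\end{itemize}
This encoding is $2$-local and has $n(tdR+1)\le n^2$ outputs. Given the dataset, let $\mathrm{err}_{j,\ell}$ and $\mathrm{col}$ be the means of the two indicators. We always have $\mathrm{col}\ge1/d$. So each bit for $(i,j,\ell)$ has mean
\[
q_{i,j,\ell}=\theta w^i_{j,\ell}+\frac{\mathrm{err}_{j,\ell}+\mathrm{col}}8\in\Bigl[\frac1{8d},\frac12\Bigr].
\]

\paragraph{Privacy.} Fix any dataset and any $j$. Parseval's identity on $\mathbb F_2^b$ gives
\[
\sum_\ell(1-2\,\mathrm{err}_{j,\ell})^2\le d\cdot\mathrm{col}.
\]
So at most $4d\cdot\mathrm{col}$ values of $\ell$ have $\mathrm{err}_{j,\ell}\le1/4$. These have $1/q_{i,j,\ell}\le8/\mathrm{col}$, and the others have $1/q_{i,j,\ell}\le32$. Therefore $\sum_\ell1/q_{i,j,\ell}\le64d$.

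Changing example $i$ changes $q_{i,j,\ell}$ by at most $2\theta$, and changes $q_{i',j,\ell}$ by at most $1/n$ for $i'\ne i$. For each of the bits attached to triples, write the ratio of its new law to its old law as $1+v$. Then $|v|\le16/d$, and $\Ex v=0$ under the old law. Summing over these bits,
\[
\sum\Ex v^2\le2Rt\cdot64d\cdot\Bigl(4\theta^2+\frac1n\Bigr)\le\frac{640}{b^4}.
\]
Let $\Gamma=\prod(1+v)$ and $\lambda=8b^2$. Since $|\lambda v|\le1$, we have $\Ex(1+v)^\lambda\le\Ex e^{\lambda v}\le1+\lambda^2\Ex v^2$. So $\Ex\Gamma^\lambda=O(1)$ under the old law. Under the new law, the event $\Gamma>e^{1/4}$ thus has probability at most $e^{-(\lambda-1)/4}\Ex\Gamma^\lambda\le e^{-b^2}$, for large $b$.

These bits are therefore $(1/4,e^{-b^2})$-private. The bits $\tilde y^i$ add $\ln2$ to the first parameter, and $1/4+\ln2<1$.

\paragraph{Accuracy.} On correctly labeled data, $\mathrm{err}_{j,s_j}=0$. With probability $1-O(d^{-2})$ over $u^1,\dots,u^n$, two further facts hold. First, $\mathrm{err}_{j,\ell}\ge1/4$ for all $j$ and all $\ell\ne s_j$, by Hoeffding's inequality. Second, $\mathrm{col}\le1/d+\theta$, by Markov's inequality, since $\mathrm{col}-1/d$ is nonnegative and has mean at most $1/n$. Condition on such vectors $u^i$.

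Then $q_{1,j,s_j}\le1/d$, while $q_{1,j,\ell}\ge1/32$ for $\ell\ne s_j$. So the bits with $i=1$ identify $s$, except with exponentially small probability.

To find $\beta$, let $X_{i,j}$ be $R/(8d)$ minus the sum of the $R$ bits for $(i,j,s_j)$. Put
\[
F_i=(-1)^{\tilde y^i}\prod_{j=1}^tX_{i,j}.
\]
The pairs $(w^i_{j,s_j},X_{i,j})$ are independent, and
\[
\Ex\bigl[(-1)^{w^i_{j,s_j}}X_{i,j}\bigr]=\frac{R\theta}2,\qquad\Ex X_{i,j}^2\le\frac Rd+4R^2\theta^2\le\frac{2R}d.
\]
So the $F_i$ are independent, $\Ex F_i=\frac13(-1)^\beta(R\theta/2)^t$, and
\[
\frac{\Ex F_i^2}{(\Ex F_i)^2}\le9\Bigl(\frac{8d^3}R\Bigr)^t\le9b^{6t}\le9d^3.
\]
By Chebyshev's inequality, the sign of $\sum_iF_i$ is $(-1)^\beta$ with probability at least $1-9/d$. This proves (a).

\paragraph{The lower bound.} Let $\nu$ be uniform and $\rho=2^{t+1}$. Write $P_{s,\beta}$ for the distribution of labeled examples. The signed measure $P_{s,0}-P_{s,1}$ has density
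\[
\rho\cdot\mathbf 1[y_j=\langle s_j,u\rangle\text{ for all }j\in[t]]\cdot(-1)^{y_0+\sum_jw_{j,s_j}}
\]
with respect to $\nu$. These $d^t$ functions are orthogonal, because their characters in $w$ differ. Each has squared norm $2\rho$. By Bessel's inequality, for any $\phi$ with values in a unit ball, some $s$ has $\|\phi(P_{s,0})-\phi(P_{s,1})\|^2\le2\rho/d^t$.

The two concepts with this $s$ disagree everywhere, so the left side of~\eqref{eq:acc} is at least $0.02$. With $\gamma=10^{-3}$ we get $W^2=\Omega(d^t/\rho)$. For a locally private protocol with $\eps=1$, Theorem~\ref{thm:main} has $W^2=O(N\rho)$. Hence $N=\Omega(d^t/\rho^2)$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:rec}}

Let $\nu=\cD\times\mathrm{Unif}(Y)$. A \emph{context} $\sigma$ consists of a position $i$ and the examples at all other positions. Let $\mu_\sigma^a$ be the law of the release when $a$ is placed at position $i$, and let $\bar\mu_\sigma=\Ex_{a\gets\nu}\mu_\sigma^a$. Let $\cK_\sigma$ be the set of distributions $\pi$ with $\pi\le(M/p)\bar\mu_\sigma$.

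Let $\cT$ consist of the Boolean tests on releases that are obtained from the circuit for $L$ by fixing its coins, its example and any subset of the $m$ outputs, together with their negations. Define
\[
e_\sigma(a)=\min_{\pi\in\cK_\sigma}\ \max_{t\in\cT}\ \Bigl(\Ex_{\mu_\sigma^a}t-\Ex_\pi t\Bigr)\ \ge0,
\]
and let $\pi_\sigma^a$ attain the minimum.

\paragraph{Case 1: some context has $\Ex_{a\gets\nu}e_\sigma(a)\ge4p$.} Fix this context and omit it from the notation. For each $a$, the minimax theorem gives a convex combination of tests that has advantage at least $e(a)$ against every $\pi\in\cK$. Sample $O(s/p^2)$ tests from this combination. By Hoeffding's inequality and a union bound over at most $2^s$ inputs, some sample has an average $t_a$ that is within $p$ of the combination everywhere. Thus
\[
\Ex_{\mu^a}t_a-\Ex_\pi t_a\ge e(a)-2p\qquad\text{for all }\pi\in\cK.
\]
Let $\tau_a$ be the least value of $t_a$ for which $\bar\mu(t_a>\tau_a)\le p/M$. Then $\bar\mu(t_a\ge\tau_a)>p/M$, so $\bar\mu$ conditioned on $t_a\ge\tau_a$ belongs to $\cK$. Hence $\Ex_{\mu^a}t_a\ge\tau_a+e(a)-2p$. Since $t_a\le\tau_a+\mathbf 1[t_a>\tau_a]$, we obtain
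\[
\mu^a(t_a>\tau_a)\ge e(a)-2p.
\]
Draw the candidates $a_1,\dots,a_M$ independently from $\nu$. The attack outputs the first $j$ for which $t_{a_j}>\tau_{a_j}$ on the release. The true candidate passes with probability at least $2p$. Every other candidate is independent of the release, whose law is $\bar\mu$, and so passes with probability at most $p/M$. The attack therefore succeeds with probability at least $p$, and the same holds for some fixed list. Its size is $M\cdot\mathrm{poly}(s/p)$.

\paragraph{Case 2: every context has $\Ex_{a\gets\nu}e_\sigma(a)<4p$.} Choose labelings $\lambda^1,\dots,\lambda^\kappa\in Y^n$ such that each assignment of labels to each set of $r$ positions occurs in one of them. Random labelings do so with positive probability, because $(\rho n)^r(1-\rho^{-r})^\kappa<1$.

Fix $c,c'\in C$. We pass from $\cD_c^n$ to $\cD_{c'}^n$ one position at a time. At step $i$, condition on the instances $x_{-i}$ at the other positions. Those before $i$ are labeled by $c'$ and those after $i$ by $c$. Call this the hybrid labeling. Let $\sigma_\ell$ be the context in which $x_{-i}$ is instead labeled by $\lambda^\ell$.

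Take independent releases $o^\ell\gets\mu^a_{\sigma_\ell}$ for $\ell\in[\kappa]$. Splice them by copying output $j$ from the first release whose labeling agrees with the hybrid labeling on $B_j\setminus\{i\}$. This rule does not depend on $a$ or on the outputs. Since the outputs use independent coins, the splice has exactly the law of the release under the hybrid labeling, with $a$ at position $i$.

Let $F(o^1,\dots,o^\kappa)\in[0,1]$ be the expected accuracy on $\cD_c$ when $L$ is run on the splice. If all arguments but one are fixed, $F$ is a convex combination of tests in $\cT$. So replacing each $\mu^a_{\sigma_\ell}$ by $\pi^a_{\sigma_\ell}$, one at a time, changes the expectation of $F$ by at most $\sum_\ell e_{\sigma_\ell}(a)$. By flatness, the mean of this error is at most $4\rho\kappa p$, both for $a\gets\cD_c$ and for $a\gets\cD_{c'}$.

After the replacement, the expectation of $F$ equals
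\[
(M/p)^\kappa\Ex_{o^\ell\gets\bar\mu_{\sigma_\ell}}\bigl[F(o^1,\dots,o^\kappa)\,f(a)\bigr],\qquad\text{where }f(a)=\prod_{\ell=1}^\kappa\frac{p\,\pi^a_{\sigma_\ell}(o^\ell)}{M\,\bar\mu_{\sigma_\ell}(o^\ell)}\in[0,1].
\]
Choose $i$ uniformly, $x_{-i}\gets\cD^{n-1}$, and independent $o^\ell\gets\bar\mu_{\sigma_\ell}$. This defines a random function $f$ whose law does not depend on $c$ or $c'$. Summing over the $n$ steps gives
\[
\Acc(\cD_c\mid\cD_c)-\Acc(\cD_c\mid\cD_{c'})\le8\rho\kappa pn+n(M/p)^\kappa\,\Ex_f|f(\cD_c)-f(\cD_{c'})|.
\]
So~\eqref{eq:acc} holds for all pairs $\cD_c,\cD_{c'}$, with $\phi(a)=(\sqrt{\Pr[f]}\,f(a))_f$ and the stated $\gamma$ and $W$.

The locally private protocol uses Lemma~\ref{lem:ldp} to find $c'$ with $\|\phi(\cD_c)-\phi(\cD_{c'})\|\le\gamma/W$. It then runs $(E,L)$ on examples that it draws from $\cD_{c'}$ itself. It loses at most $3\gamma$ in accuracy.

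\paragraph{Parities.} Take $\gamma=10^{-3}$. The proof of Theorem~\ref{thm:lower}(a) derives $W=\Omega(2^{d/2})$ from~\eqref{eq:acc} for pairs of parities alone. So Case 2 requires $n(M/p)^\kappa=\Omega(2^{d/2})$. For constant $r$ we have $\kappa=O(\log n)$ and $p=\Omega(1/(n\log n))$. With $n=\mathrm{poly}(d)$, Case 2 is therefore impossible for all $M$ up to $2^{\Omega(d/\log n)}$, and Case 1 gives the attack. \qed

\end{document}
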